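\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Similarity-Sensitive Information Gain and the Less Noisy Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One experiment is less noisy than another if it carries at least as much Shannon information about every randomized function of the state, under every prior. We determine the similarity kernels whose information gain always agrees with this comparison, for experiments with finitely many outcomes and assuming finite entropies. They are exactly the kernels that, on each finite set and after merging identical states, are the hitting probabilities of a killed Markov chain. These kernels inherit Shannon's strong data-processing constants. Concavity of the entropy is not enough, and a continuous translation-invariant kernel on $\R^d$ can qualify only if it depends on a single linear feature. On a finite state space, we also show that similarity-sensitive gains recover Blackwell's order when we allow auxiliary task variables whose entropy is concave in the law of the state.
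\end{abstract}

\section{Introduction}

An experiment is often chosen before we know which distinctions between states will matter. Shannon theory offers a comparison suited to this situation. An observation $Y$ of a state $X$ is \emph{less noisy} than an observation $Z$ if $I(U;Y)\ge I(U;Z)$ for every prior and every variable $U$ generated from $X$~\cite{km}. This holds when $Z$ is a garbling of $Y$, and also for many other pairs.

Our setting is the similarity-sensitive entropy $H_K$ of Leinster and Cobbold~\cite{lc}, in which a kernel $K$ records how alike two states are. Miller~\cite{miller} studies the associated information gain $I_K(X;Y)=H_K(X)-H_K(X\mid Y)$ and proposes it as a utility for experimental design. He shows that garbling cannot increase $I_K$ when $H_K$ is concave. He also proves concavity for the Laplace kernel on the line, using the signs of the entries and row sums of the inverse similarity matrix.

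A kernel seems only to blur the state, and a less noisy experiment is already better for every blurred version of the state. This suggests two questions. For which kernels does a less noisy experiment always have at least as much $K$-information gain? If other kernels can disagree with the Shannon comparison, which comparisons survive?

There are three contributions:
\begin{itemize}
\item \textbf{A characterization.} For experiments with finitely many outcomes, $I_K$ respects the less noisy order if and only if every finite similarity matrix drawn from $K$, with identical states merged, has an inverse with nonpositive off-diagonal entries and nonnegative row sums. The sign pattern in Miller's proof is thus necessary and sufficient for a stronger form of data processing.
\item \textbf{Limits of the class.} We give an explicit reversal for a $13$-state kernel with concave entropy. We also show that a continuous translation-invariant kernel on $\R^d$ can respect the order only if it is pulled back from the line by a linear map.
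\item \textbf{A converse to data processing.} For finite state and outcome spaces, one experiment is a garbling of another exactly when it has no greater gain for any auxiliary task whose entropy is concave in the law of $X$. It suffices to use kernels that are symmetric positive definite (SPD) and satisfy the multiplicative triangle inequality (MTI) $K(x,z)\ge K(x,y)K(y,z)$.
\end{itemize}

Spaces are standard Borel and logarithms are natural. A similarity kernel is a measurable symmetric function with values in $[0,1]$ and $K(x,x)=1$. As in~\cite{miller}, we consider only priors and experiments for which the entropies involved are finite.

\section{Experiments and Hitting Kernels}

This section recalls the two orders on experiments and introduces the class of kernels in the main theorem.

\subsection{Information gain and orders on experiments}

An \emph{experiment} on $\Omega$ is a Markov kernel $W$ from $\Omega$ to an outcome space. It is \emph{finite} if it has finitely many outcomes. We write $\mu W$ for the law of its outcome when the state has law $\mu$.

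\begin{definition}[Entropy and information gain~\cite{lc,miller}]
The typicality and $K$-entropy of a law $\mu$ are
\[
 \tau_\mu(x)=\int K(x,x')\,d\mu(x'),\qquad H_K(\mu)=-\int\log\tau_\mu\,d\mu .
\]
If $X\sim\mu$ and $Y$ is the outcome of $W$, set $H_K(X\mid Y)=\E H_K(\mu_{X\mid Y})$ and
\[
 I_K(\mu,W)=I_K(X;Y)=H_K(\mu)-H_K(X\mid Y).
\]
\end{definition}

\begin{definition}[Garbling and the less noisy order]
An experiment $V$ is a \emph{garbling} of $W$ if $V=WR$ for some Markov kernel $R$. The experiment $W$ is \emph{less noisy} than $V$, written $W\succeq V$, if
\[
 D(\alpha W\|\beta W)\ge D(\alpha V\|\beta V)\quad\text{for all laws }\alpha,\beta,
\]
where $D$ is relative entropy.
\end{definition}

This is the relative-entropy form of the definition in the introduction; see~\cite{km} and~\cite[Prop.~1]{mp}. It shows at once that
\begin{equation}\label{eq:pre}
 W\succeq V\quad\Longrightarrow\quad AW\succeq AV
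 \quad\text{for every Markov kernel $A$ into }\Omega.
\end{equation}
In particular, the order passes to the experiments induced on a feature $g(X)$, by taking for $A$ the conditional law of $X$ given $g(X)$. For a pullback kernel $K^g(x,x')=K(g(x),g(x'))$, the definitions give
\begin{equation}\label{eq:pull}
 I_{K^g}(X;Y)=I_K(g(X);Y).
\end{equation}

\subsection{Potential matrices}

The \emph{reduction} of a similarity matrix keeps one state from each group of states with identical rows. It has distinct rows, and the original matrix is its pullback.

\begin{definition}[Potential matrices and hitting kernels]
A similarity matrix $K$ is a \emph{potential matrix} if it is invertible and $L=K^{-1}$ satisfies
\[
 w_{ij}:=-L_{ij}\ge0\quad(i\ne j),\qquad r_i:=\sum_jL_{ij}\ge0 .
\]
A similarity kernel is a \emph{hitting kernel} if its restriction to every finite set reduces to a potential matrix.
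\end{definition}

The name comes from the following standard fact; see~\cite{dms} for the general theory.

\begin{proposition}[Similarity as a hitting probability]\label{prop:hit}
A similarity matrix $K$ is a potential matrix if and only if there is a Markov chain on its states, almost surely killed in finite time, such that $K_{ij}$ is the probability of ever visiting $j$ when starting from $i$.
\end{proposition}

\begin{proof}
Such a chain has a substochastic transition matrix $P$ with $P^k\to0$. Its matrix of expected visits is $N=(I-P)^{-1}$, and its hitting probabilities are $N_{ij}/N_{jj}$. If these equal $K_{ij}$, then $K^{-1}=\operatorname{diag}(N)(I-P)$ has the required signs.

Conversely, let $K$ be a potential matrix. Then $L_{ii}=r_i+\sum_{j\ne i}w_{ij}>0$, because $L$ has no zero row. The matrix $P=I-\operatorname{diag}(L)^{-1}L$ is substochastic and $I-P$ is invertible, so $P^k\to0$ by the Perron--Frobenius theorem. Here $N=K\operatorname{diag}(L)$, which gives $N_{ij}/N_{jj}=K_{ij}$.
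\end{proof}

Watching the chain on a subset shows that principal submatrices of potential matrices are potential matrices. On a finite space it is therefore enough to test the reduction of the whole matrix. Hitting kernels satisfy MTI by the strong Markov property. They are positive semidefinite because
\begin{equation}\label{eq:energy}
 v^\top Lv=\sum_ir_iv_i^2+\sum_{i<j}w_{ij}(v_i-v_j)^2 .
\end{equation}

\begin{example}[Known hitting kernels]
Partition kernels are hitting kernels, since their reductions are identity matrices. So are the Laplace pullbacks $\exp(-|g(x)-g(x')|)$ with $g$ real-valued, by the inverse computed in~\cite[App.~B.1]{miller}. So are the ultrametric kernels, which satisfy $K(x,z)\ge\min\{K(x,y),K(y,z)\}$ and describe taxonomic similarity. Their reductions are strictly ultrametric matrices, whose inverses have the required signs~\cite{mms}.
\end{example}

\section{Information Gain under the Less Noisy Order}

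\begin{theorem}[Kernels that respect the less noisy order]\label{thm:main}
Let $K$ be a similarity kernel on $\Omega$.
\begin{enumerate}
\item[(a)] If $K$ is a hitting kernel and $W\succeq V$ are finite experiments, then
\[
 I_K(\mu,W)\ge I_K(\mu,V)\quad\text{for every prior }\mu .
\]
If also $\Omega$ is a separable metric space and $K$ is continuous, the experiments need not be finite.
\item[(b)] If $K$ is not a hitting kernel, there are finite experiments $W\succeq V$ and a finitely supported prior $\mu$ with $I_K(\mu,W)<I_K(\mu,V)$. If $\Omega$ is finite, such experiments exist for every prior of full support.
\end{enumerate}
\end{theorem}

We prove the two directions for matrices and then assemble the theorem. In the next two subsections the states are $1,\dots,n$, the simplex of laws is $\Delta$, and $\mu$ has full support. Write $\tau_i=(K\mu)_i$ and define the \emph{tilted priors} $\mu^i\in\Delta$ by
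\[
 \mu^i_j=K_{ij}\mu_j/\tau_i .
\]
Thus $\mu^i$ reweights the prior toward states that resemble $i$.

\subsection{Information gain as a sum of relative entropies}

\begin{proposition}[Decomposition of the gain]\label{prop:decomp}
If $K$ is a potential matrix, then every experiment $W$ satisfies
\begin{equation}\label{eq:decomp}
 I_K(\mu,W)=\sum_ir_i\tau_i\,D(\mu^iW\|\mu W)
 +\sum_{i\ne j}w_{ij}\tau_i\,D(\mu^iW\|\mu^jW),
\end{equation}
where terms with zero coefficient are omitted. Hence $W\succeq V$ implies $I_K(\mu,W)\ge I_K(\mu,V)$.
\end{proposition}

\begin{proof}
Let $f_i$ and $g_i$ be the densities of $W(\cdot\mid i)$ and $\mu^iW$ with respect to $\mu W$. They are bounded, since $f_i\le1/\mu_i$. Assume first that they are bounded away from zero. Given the outcome $y$, state $i$ has posterior mass $\mu_if_i(y)$ and posterior typicality $\tau_ig_i(y)$. Since $\E f_i=1$ under $\mu W$,
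\begin{equation}\label{eq:gain}
 I_K(\mu,W)=\E\sum_i\mu_if_i\log g_i .
\end{equation}
Applying $L$ to the typicalities recovers the masses:
\[
 \mu_if_i=r_i\tau_ig_i+\sum_{j\ne i}w_{ij}(\tau_ig_i-\tau_jg_j).
\]
Insert this in \eqref{eq:gain} and exchange $i$ and $j$ in the subtracted terms. The result is
\[
 \sum_ir_i\tau_i\,\E[g_i\log g_i]+\sum_{i\ne j}w_{ij}\tau_i\,\E[g_i\log(g_i/g_j)],
\]
which is \eqref{eq:decomp}.

In general, apply this case to $(1-\varepsilon)W(\cdot\mid i)+\varepsilon\,\mu W$ and let $\varepsilon\to0$. The left side converges because $H_K$ is continuous on $\Delta$. Each divergence converges to its value at $\varepsilon=0$, by joint convexity and lower semicontinuity.
\end{proof}

\subsection{Constructing a reversal}

For the converse we need a large supply of less noisy pairs. Van Dijk~\cite{vandijk} showed that $W\succeq V$ exactly when $p\mapsto H(pV)-H(pW)$ is convex, where $H$ is Shannon entropy. We show that, up to scale and linear terms, these differences approximate every smooth convex function.

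Let $C^2(\Delta)$ carry the uniform norm on derivatives of order at most two along $\Delta$. Put $\theta(s)=s\log s$. Let $\mathcal S\subset C^2(\Delta)$ be the linear space of finite sums
\begin{equation}\label{eq:S}
 \phi(p)=\sum_jc_j\,\theta(\ip{a_j}{p}),\qquad
 a_j\in(0,\infty)^n,\quad c_j\in\R,\quad \sum_jc_ja_j=0 .
\end{equation}

\begin{lemma}[Density]\label{lem:dense}
The space $\mathcal S$ is dense in $C^2(\Delta)$.
\end{lemma}

\begin{proof}
Fix $b\in\R^n$ and $k\ge2$. For small $t>0$, the function
\[
 t^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\,\theta(\ip{\one+jtb}{p})
\]
lies in $\mathcal S$, because the $k$th difference of $j\mapsto\one+jtb$ vanishes. As $t\to0$, it converges in $C^2(\Delta)$ to $\theta^{(k)}(1)\ip bp^k$, and $\theta^{(k)}(1)=(-1)^k(k-2)!\ne0$. The powers $\ip bp^k$ span the homogeneous polynomials of degree $k$. Since $\ip\one p=1$, every polynomial agrees on $\Delta$ with a homogeneous one of degree at least two. Polynomials are dense in $C^2(\Delta)$.
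\end{proof}

Write $T_\beta\phi$ for the affine tangent to $\phi$ at $\beta$, and $B_\phi(\alpha,\beta)=\phi(\alpha)-T_\beta\phi(\alpha)$ for the Bregman divergence. For any similarity matrix, define the continuous linear functional
\[
 \Lambda(\phi)=\sum_i\mu_i\,T_{\mu^i}\phi(\delta_i)-\phi(\mu),\qquad\phi\in C^2(\Delta).
\]

\begin{lemma}[From convex functions to experiments]\label{lem:realize}
If $\Lambda(\phi)<0$ for some convex $\phi\in C^2(\Delta)$, then there are finite experiments $W\succeq V$ with $I_K(\mu,W)<I_K(\mu,V)$.
\end{lemma}

\begin{proof}
Add a small multiple of $|p|^2$ to make the Hessian of $\phi$ positive definite while keeping $\Lambda(\phi)<0$. Both properties are open in $C^2(\Delta)$. By Lemma~\ref{lem:dense} we may therefore assume that $\phi$ has the form \eqref{eq:S}.

We specify an experiment by its columns $W(y\mid\cdot)$. Give $W$ the columns $\lambda c_ja_j$ with $c_j>0$, and give $V$ the columns $\lambda|c_j|a_j$ with $c_j<0$. The two lists have the same sum $\lambda s$. Choose $\lambda>0$ so small that $\one-\lambda s$ has positive entries, and append this column to both lists.

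The identity $\theta(ct)=c\,\theta(t)+t\,\theta(c)$ shows that $H(pV)-H(pW)$ differs from $\lambda\phi(p)$ by a linear function. The Bregman divergence of $p\mapsto-H(pW)$ is $D(\alpha W\|\beta W)$, and likewise for $V$. Hence
\begin{equation}\label{eq:breg}
 D(\alpha W\|\beta W)-D(\alpha V\|\beta V)=\lambda B_\phi(\alpha,\beta)\ge0,
\end{equation}
so $W\succeq V$.

Formula \eqref{eq:gain} holds for any similarity matrix. For experiments with positive entries it reads
\[
 I_K(\mu,W)=\sum_i\mu_i\bigl[D(\delta_iW\|\mu W)-D(\delta_iW\|\mu^iW)\bigr].
\]
Using \eqref{eq:breg} and $\sum_i\mu_iT_\mu\phi(\delta_i)=\phi(\mu)$, we get
\[
 I_K(\mu,W)-I_K(\mu,V)
 =\lambda\sum_i\mu_i\bigl[B_\phi(\delta_i,\mu)-B_\phi(\delta_i,\mu^i)\bigr]
 =\lambda\Lambda(\phi)<0 .\qedhere
\]
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
If a similarity matrix $K$ has distinct rows and is not a potential matrix, then $\Lambda(\phi)<0$ for some smooth convex $\phi$.
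\end{lemma}

\begin{proof}
Let $K_i$ be the $i$th row. Suppose there were numbers $r_i,w_{ij}\ge0$ such that
\[
 \sum_iu_i(i)=\sum_ir_i\ip{u_i}{K_i}+\sum_{i\ne j}w_{ij}\ip{u_i-u_j}{K_i}
 \quad\text{for all }u_1,\dots,u_n\in\R^n.
\]
Comparing the coefficients of each $u_i$ gives $LK=I$, where $L_{ii}=r_i+\sum_{j\ne i}w_{ij}$ and $L_{ij}=-w_{ji}$ for $j\ne i$. Then $L=K^{-1}$ is symmetric, so $w_{ij}=w_{ji}$ and the row sums of $L$ are the $r_i$. This would make $K$ a potential matrix.

Farkas' lemma therefore gives vectors $u_1,\dots,u_n$ with
\begin{equation}\label{eq:farkas}
 \ip{u_i}{K_i}\ge0,\qquad \ip{u_i-u_j}{K_i}\ge0\quad(i\ne j),\qquad \sum_iu_i(i)<0 .
\end{equation}
No two rows are proportional: if $K_i=cK_j$, then $K_{ij}=c$ and $1=cK_{ij}$, so $c=1$. Replace each $u_i$ by $u_i+\varepsilon K_i/|K_i|$. By Cauchy--Schwarz, all the inequalities in \eqref{eq:farkas} are then strict for small $\varepsilon>0$.

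Define $\ell_0=0$ and $\ell_j(p)=\sum_zu_j(z)p_z/\mu_z$ for $j\ge1$. Since $\ell_j(\mu^i)=\ip{u_j}{K_i}/\tau_i$, the function $\ell_i$ is strictly the largest of $\ell_0,\dots,\ell_n$ at $\mu^i$. The functions
\[
 \phi_N=\frac1N\log\sum_{j=0}^ne^{N\ell_j}
\]
are smooth, convex and nonnegative, and $T_{\mu^i}\phi_N\to\ell_i$ as $N\to\infty$. Hence
\[
 \limsup_N\Lambda(\phi_N)\le\sum_i\mu_i\ell_i(\delta_i)=\sum_iu_i(i)<0 .\qedhere
\]
\end{proof}

\subsection{The characterization and strong data processing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), suppose first that $\mu$ has finite support. Restrict to the support and pass to the reduction, using \eqref{eq:pre} and \eqref{eq:pull}. Proposition~\ref{prop:decomp} then gives the inequality for arbitrary experiments. Appendix~\ref{app:general} extends it to general priors.

For (b), there is a finite set $S$ on which $K$ has distinct rows and is not a potential matrix. Lemmas~\ref{lem:sep} and~\ref{lem:realize} give a reversal for any prior with support $S$. Extend the two experiments to $\Omega$ through a measurable map $\Omega\to S$ that fixes $S$. They remain ordered by \eqref{eq:pre}. If $\Omega$ is finite and a prior of full support is prescribed, let $S$ be the set of states in the reduction, map each state to its representative, and use \eqref{eq:pull}.
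\end{proof}

Miller's inequality~\cite[Cor.~4.6]{miller} says that processing an observation cannot increase the gain of a concave kernel. For hitting kernels we can say how much must be lost.

\begin{corollary}[Strong data processing]\label{cor:sdpi}
Let $K$ be a hitting kernel and let $X\to Y\to Z$ be a Markov chain. Assume that $Y$ and $Z$ are finite, or that $K$ is the pullback of a continuous hitting kernel on a separable metric space. Suppose that for some $\eta\in(0,1]$, the channel $R$ from $Y$ to $Z$ satisfies $D(\alpha R\|\beta R)\le\eta D(\alpha\|\beta)$ for all laws $\alpha,\beta$. Then
\[
 I_K(X;Z)\le\eta\,I_K(X;Y).
\]
\end{corollary}

\begin{proof}
We use the erasure comparison of Polyanskiy and Wu~\cite{pw}. Let $Y'$ reveal $Y$ with probability $\eta$ and otherwise report an erasure. This multiplies every output divergence by $\eta$, so $Y'$ is less noisy than $Z$ as an experiment about $X$. Also $I_K(X;Y')=\eta I_K(X;Y)$. Apply Theorem~\ref{thm:main}(a), with \eqref{eq:pre} and \eqref{eq:pull} in the pullback case.
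\end{proof}

For example, flipping a bit with probability $\varepsilon$ has $\eta=(1-2\varepsilon)^2$~\cite{ag}. The same factor now applies to every Laplace pullback kernel and every ultrametric kernel.

\section{Boundaries of the Class}

\subsection{Concavity is not enough}

Miller uses a star-shaped kernel to show that SPD and MTI do not imply concavity~\cite[App.~E]{miller}. Another member of that family has concave entropy and still reverses the standard comparison between erasures and bit flips.

\begin{example}[A concave kernel with a reversal]\label{ex:star}
Take a center $0$ and leaves $1,\dots,12$. Let $K_{0i}=1/2$, and let $K_{ij}=1/4$ for distinct leaves. This matrix satisfies MTI. It is SPD because the Schur complement of the center is $\frac34I$. Its inverse has $L_{00}=5$, $L_{0i}=-2/3$, $L_{ii}=4/3$, and zeros between distinct leaves. Thus $r_i=2/3$ at each leaf, but $r_0=-3$.

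To check concavity, put $q=Kp$ and expand as in~\cite[App.~B.1]{miller}:
\[
 -H_K(p)=-3q_0\log q_0+\frac23\sum_{i=1}^{12}\Bigl[q_i\log q_i+(q_0-q_i)\log\frac{q_0}{q_i}\Bigr].
\]
The second derivative in the direction $(q_ih_i)_i$ is
\[
 -3q_0h_0^2+\frac23\sum_{i=1}^{12}\bigl[q_ih_i^2+(q_0+q_i)(h_0-h_i)^2\bigr].
\]
Since $q_i\ge q_0/2$, each bracket is at least $q_0[\frac12h_i^2+\frac32(h_0-h_i)^2]\ge\frac38q_0h_0^2$. The total is nonnegative, so $H_K$ is concave.

Give the center probability $1/3$ and each leaf probability $1/18$. Consider the bit $\one\{X=0\}$. Let $Y$ reveal it with probability $1/4$ and erase it otherwise. Let $Z$ flip it with probability $1/4$. Then $Y$ is less noisy than $Z$, because $(1-2\cdot\frac14)^2=\frac14$.

Every posterior gives equal mass to the leaves. If it gives mass $t$ to the center, its entropy is
\[
 f(t)=-t\log\frac{1+t}2-(1-t)\log\frac{5+3t}{16}.
\]
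Therefore
\begin{align*}
 I_K(X;Y)&=\tfrac14\bigl[f(\tfrac13)-\tfrac13f(1)-\tfrac23f(0)\bigr]
 =\tfrac1{12}\log\tfrac{25}{24}\approx0.00340,\\
 I_K(X;Z)&=f(\tfrac13)-\tfrac5{12}f(\tfrac35)-\tfrac7{12}f(\tfrac17)
 =\tfrac1{12}\log\bigl[(\tfrac65)^3(\tfrac{17}{15})^2\tfrac67(\tfrac{19}{21})^6\bigr]\approx0.00355 .
\end{align*}
The kernel prefers $Z$, although no variable generated from $X$ shares more Shannon information with $Z$ than with $Y$.
\end{example}

\subsection{Translation-invariant kernels}

\begin{theorem}[Only one linear feature]\label{thm:ridge}
Let $K(x,x')=k(x-x')$ be a continuous similarity kernel on $\R^d$. Suppose that $I_K(\mu,W)\ge I_K(\mu,V)$ for all finitely supported $\mu$ and all finite experiments $W\succeq V$. Then $k(x)=k_0(\ip ax)$ for some $a\in\R^d$ and some function $k_0$ on $\R$.
\end{theorem}

\begin{proof}[Proof idea]
Theorem~\ref{thm:main}(b) shows that $K$ is a hitting kernel. The obstruction is then the classical fact that points in the plane have zero capacity. Through the energy \eqref{eq:energy}, it prevents two typicality functions from having independent gradients. Appendix~\ref{app:ridge} gives the full proof.
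\end{proof}

In particular, for any norm on $\R^d$, the kernel $\exp(-\|x-x'\|)$ respects the less noisy order exactly when $d=1$.

\section{Recovering Blackwell's Order}

We now ask which comparisons survive when the kernel is allowed to vary. Let $X$ take finitely many values and have a prior of full support. As in the Shannon comparison, the quantity of interest may be a randomized function of $X$.

\begin{definition}[Admissible task]
A \emph{task} is a channel $A$ from the states of $X$ to a finite set, together with a similarity matrix $K$ on that set. Its output $U$ is conditionally independent of the observations given $X$. The task is \emph{admissible} if $p\mapsto H_K(pA)$ is concave on $\Delta$.
\end{definition}

If $X$ has posterior $p$, then $U$ has posterior $pA$. The gain of an admissible task is therefore nonnegative and satisfies data processing for all experiments about $X$.

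\begin{proposition}[Every smooth uncertainty function can be approximated]\label{prop:univ}
For every $\phi\in C^2(\Delta)$ and $\varepsilon>0$, there are a task $(A,K)$ with $K$ satisfying SPD and MTI, a number $\lambda>0$, and a linear function $\ell$ such that $p\mapsto\ell(p)-\lambda H_K(pA)$ is within $\varepsilon$ of $\phi$ in $C^2(\Delta)$.
\end{proposition}

\begin{proof}[Proof idea]
Lemma~\ref{lem:dense} implies that sums of terms $\ip ap\log\ip bp$ with $a\ge0$ and $b>0$ are dense modulo linear functions. We realize each term by many light states, whose typicality comes almost entirely from a rarely used copy of $X$. The construction is in Appendix~\ref{app:univ}.
\end{proof}

\begin{theorem}[A converse to data processing]\label{thm:blackwell}
Let $Y$ and $Z$ be the outcomes of finite experiments $W$ and $V$ about $X$. Then $V$ is a garbling of $W$ if and only if
\[
 I_K(U;Y)\ge I_K(U;Z)
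\]
for every admissible task whose kernel satisfies SPD and MTI.
\end{theorem}

\begin{proof}
Blackwell's theorem~\cite{blackwell} says that $V$ is a garbling of $W$ if and only if $\E\phi(\mu_{X\mid Y})\ge\E\phi(\mu_{X\mid Z})$ for every continuous convex $\phi$ on $\Delta$. Taking $\phi(p)=-H_K(pA)$ gives the forward implication.

If $V$ is not a garbling of $W$, some $\phi$ violates this inequality. By uniform approximation we may take $\phi$ smooth with positive definite Hessian. For small $\varepsilon$, the approximation in Proposition~\ref{prop:univ} is convex and also violates the inequality. Its convexity makes the task admissible. The linear term has the same mean under both experiments, so $H_K(U\mid Y)>H_K(U\mid Z)$.
\end{proof}

For binary $X$, a flip with probability $\varepsilon$ is a garbling of the experiment that reveals $X$ with probability $\eta$ exactly when $\eta\ge|1-2\varepsilon|$. So the best constant in $I_K(U;Z)\le\eta I_K(U;X)$ over admissible SPD and MTI tasks is $|1-2\varepsilon|$. For hitting kernels, Corollary~\ref{cor:sdpi} improves it to $(1-2\varepsilon)^2$.

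\section{Discussion and Future Directions}

\subsection{Interpretation and Related Work}

\paragraph*{Concavity and the sign pattern.}
Concavity of $H_K$ under SPD and MTI was conjectured in~\cite{gait} and disproved in~\cite{miller}. The closest earlier argument to ours is Miller's proof of concavity on the line. Proposition~\ref{prop:decomp} uses his expansion of the masses in terms of $r_i$ and $w_{ij}$. The added observation is that, after averaging over outcomes, each term compares two input laws sent through the same experiment. The necessity of the sign pattern, and the converse in Theorem~\ref{thm:blackwell}, do not appear to have been considered before.

\paragraph*{Other descriptions of the less noisy order.}
Besides van Dijk's criterion, the order can be described by the $\chi^2$-divergence~\cite{mp}, or by any nonlinear operator convex $f$-divergence~\cite{mz}. Those results vary the divergence on the outcome space. Theorem~\ref{thm:main} varies the similarity on the state space and identifies every choice that is compatible with the order.

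\paragraph*{Acting on tilted beliefs.}
If $\phi$ is the value function of a decision problem, then $\Lambda(\phi)$ is the expected benefit of acting on $\mu^i$ in place of $\mu$ when the true state is $i$. Morris and Shin~\cite{ms} characterize when mistaken beliefs are valuable in every decision problem. Lemma~\ref{lem:sep} is a duality argument of that kind, and we do not claim its idea as new. Lemmas~\ref{lem:dense} and~\ref{lem:realize} supply the link to information gain, by turning a decision problem into a less noisy pair of experiments.

\subsection{Further Directions}

\paragraph*{Globally concave tasks.}
The tasks in Theorem~\ref{thm:blackwell} have concave entropy on the laws $pA$ that can arise from observing $X$. We have not shown that $H_K$ can be made concave on all laws of $U$. Example~\ref{ex:star} shows that such kernels already define a stricter comparison than the less noisy order. We do not know whether it is Blackwell's order.

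\paragraph*{The size of a reversal.}
The proof of Theorem~\ref{thm:main}(b) uses polynomial approximation and gives no explicit bound on the number of outcomes or on the gap. It would be useful to estimate both in terms of the distance from $K$ to the potential matrices.

\appendix
\section*{Proofs and Technical Lemmas}

\section{General priors}\label{app:general}

We complete the proof of Theorem~\ref{thm:main}(a). Let $Y$ and $Z$ be the outcomes of $W\succeq V$. We must show that $H_K(X\mid Y)\le H_K(X\mid Z)$, and we know this for finitely supported priors.

\paragraph*{Reduction to positive kernels.}
For a potential matrix with inverse $L$ and row-sum vector $r$,
\[
 (K+\varepsilon\one\one^\top)^{-1}=L-\frac{\varepsilon\,rr^\top}{1+\varepsilon\ip\one r}.
\]
This matrix has nonpositive off-diagonal entries, and its row-sum vector is $r/(1+\varepsilon\ip\one r)\ge0$. Hence $(K+\varepsilon)/(1+\varepsilon)$ is a hitting kernel whenever $K$ is. These kernels decrease to $K$ as $\varepsilon\downarrow0$, so their conditional entropies converge by monotone convergence. We may thus assume that $K\ge c>0$.

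\paragraph*{Finite experiments.}
Draw $X_1,X_2,\dots$ independently from $\mu$ and use the empirical law of $X_1,\dots,X_m$ as the prior. By symmetry, the resulting conditional entropy under $W$ has expectation
\[
 -\sum_y\E\left[W(y\mid X_1)\log
 \frac{\sum_{j\le m}K(X_1,X_j)W(y\mid X_j)}{\sum_{j\le m}W(y\mid X_j)}\right],
\]
where terms with $W(y\mid X_1)=0$ are zero. Outcomes with $\mu W(y)=0$ contribute nothing. For the other outcomes the ratio lies in $[c,1]$. By the law of large numbers, it converges almost surely to the typicality of $X_1$ under $\mu_{X\mid Y=y}$. Bounded convergence shows that the display tends to $H_K(X\mid Y)$. The same holds for $V$, so the inequality for empirical priors passes to the limit.

\paragraph*{Continuous kernels.}
Choose measurable maps $\pi_m:\Omega\to\Omega$ with finite range and $\pi_m(x)\to x$ for every $x$. By \eqref{eq:pre} and the finitely supported case,
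\[
 H_K(\pi_m(X)\mid Y)\le H_K(\pi_m(X)\mid Z).
\]
For every law $\nu$, continuity of $K$ and bounded convergence give $H_K((\pi_m)_\#\nu)\to H_K(\nu)$. All these entropies lie in $[0,\log(1/c)]$. Apply this to the posteriors and average to finish the proof.

\section{Translation-invariant hitting kernels}\label{app:ridge}

We prove Theorem~\ref{thm:ridge}. By Theorem~\ref{thm:main}(b), $K$ is a hitting kernel. Let $\alpha,\beta$ be laws with smooth compactly supported densities. We claim that the smooth map $f=(\tau_\alpha,\tau_\beta):\R^d\to\R^2$ has rank at most one everywhere.

Otherwise its image contains a closed disc $B$ of area $|B|>0$ with $0\notin B$. Choose $R<\operatorname{dist}(0,B)$ and $0<\rho<R$. Let $\Psi(z)$ equal $1$ for $|z|\le\rho$, equal $0$ for $|z|\ge R$, and be affine in $\log|z|$ in between. Take $\rho$ so small that
\[
 \int_{\R^2}|\nabla\Psi|^2=\frac{2\pi}{\log(R/\rho)}<\frac{|B|}2 .
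\]
Choose finitely many points $x_i$ whose images $f(x_i)$ are distinct and come within $\rho$ of every point of $B$. By MTI, $K(x_i,x_j)=1$ would force $K(x_i,\cdot)=K(x_j,\cdot)$ and hence $f(x_i)=f(x_j)$. So $K$ has distinct rows on these points, and it is a potential matrix there.

Let $\mathcal E(v)=v^\top Lv$ be its energy. Since $K_{ii}=1$, Cauchy--Schwarz gives $v_i^2\le\mathcal E(v)$. Since the kernel is positive semidefinite, a Schur complement gives $\mathcal E(K(\cdot,x))\le1$ for every $x\in\R^d$. Convexity of $\mathcal E$ then gives $\mathcal E(\tau_\alpha)\le1$ and $\mathcal E(\tau_\beta)\le1$.

For $z\in\R^2$, put $v^z_i=\Psi(f(x_i)-z)-\Psi(-z)$. If $z\in B$, some $v_i^z$ equals $1$, so $\mathcal E(v^z)\ge1$. On the other hand,
\[
 \int_{\R^2}|\Psi(s-z)-\Psi(t-z)|^2\,dz\le|s-t|^2\int_{\R^2}|\nabla\Psi|^2
 \qquad(s,t\in\R^2).
\]
Applying this to each term of \eqref{eq:energy} yields
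\[
 |B|\le\int_{\R^2}\mathcal E(v^z)\,dz
 \le\bigl(\mathcal E(\tau_\alpha)+\mathcal E(\tau_\beta)\bigr)\int_{\R^2}|\nabla\Psi|^2<|B|.
\]
This contradiction proves the claim.

Translating $\beta$ translates $\tau_\beta$. Hence $\nabla\tau_\alpha(x)$ and $\nabla\tau_\beta(x')$ are linearly dependent for all $\alpha,\beta,x,x'$. All these gradients therefore lie on one line $\R a$, and every $\tau_\alpha$ is constant on the hyperplanes orthogonal to $a$. As the support of $\alpha$ shrinks to the origin, $\tau_\alpha\to k$ pointwise. So $k$ is constant on the same hyperplanes.

\section{Approximation by tasks}\label{app:univ}

We prove Proposition~\ref{prop:univ}. Constants count as linear functions on $\Delta$.

\paragraph*{A dense cone.}
Let $\mathcal C$ be the convex cone of functions $\ell+F$, where $\ell$ is linear and $F$ is a finite sum
\begin{equation}\label{eq:F}
 F(p)=\sum_u\ip{a_u}p\log\ip{b_u}p,\qquad a_u\in[0,\infty)^n,\quad b_u\in(0,\infty)^n .
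\end{equation}
If $\mathcal C$ were not dense in $C^2(\Delta)$, the Hahn--Banach theorem would give a nonzero continuous linear functional $\Gamma$ that is nonnegative on $\mathcal C$. It would vanish on linear functions. For $b\in(0,\infty)^n$, set $\Phi(b)=\Gamma(\theta(\ip b\cdot))$. Then
\[
 \partial_i\Phi(b)=\Gamma\bigl(p\mapsto p_i\log\ip bp\bigr)\ge0,
 \qquad \Phi(t\one)=0\quad(t>0).
\]
Every $b$ lies coordinatewise between two positive multiples of $\one$, so $\Phi=0$. Thus $\Gamma$ vanishes on $\mathcal S$, which contradicts Lemma~\ref{lem:dense}.

It remains to approximate a function of the form \eqref{eq:F}. After multiplying $F$ by a positive constant and adding a zero term with $b_u=\one$, we may assume that $\sum_ua_u=\one$. Rescaling the $b_u$ changes $F$ by a linear function, so we may also assume that all their entries lie in $[c,1]$ for some $c\in(0,1)$.

\paragraph*{The task.}
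Fix $\gamma\in(0,1)$, let $N$ be large, and put $\delta=N^{-2/3}$. The task has one hub for each state $x$ of $X$, and $N$ leaves of each type $u$. Given $X=x$, the channel $A$ outputs hub $x$ with probability $\gamma$, and each leaf of type $u$ with probability $(1-\gamma)a_u(x)/N$. For distinct task states, set
\[
 K=\begin{cases}
 c&\text{between two hubs},\\
 \delta\,b_u(x)&\text{between hub $x$ and a leaf of type $u$},\\
 \delta^2&\text{between two leaves}.
 \end{cases}
\]
A triangle containing both kinds of state has similarities $(c,\delta b,\delta b')$ or $(\delta b,\delta b',\delta^2)$, with $b,b'\in[c,1]$. Once $\delta^2\le c$, each of the three is at least the product of the other two. The remaining triangles have three equal similarities. So MTI holds.

The two diagonal blocks of $K$ have eigenvalues at least $1-c$ and $1-\delta^2$. The off-diagonal block has norm $O(\delta\sqrt N)=O(N^{-1/6})$. So $K$ is SPD for large $N$.

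\paragraph*{Its entropy.}
Under $pA$, the typicalities of hub $x$ and of a leaf of type $u$ are
\begin{align*}
 \tau_x&=\gamma\bigl(c+(1-c)p_x\bigr)+(1-\gamma)\delta\sum_ub_u(x)\ip{a_u}p,\\
 \tau_u&=\gamma\delta\ip{b_u}p+(1-\gamma)\Bigl(\delta^2+\frac{1-\delta^2}N\ip{a_u}p\Bigr).
\end{align*}
As $N\to\infty$, we have $\delta\to0$ and $N\delta\to\infty$. The affine functions $\tau_x/\gamma$ and $\tau_u/(\gamma\delta)$ therefore converge to $c+(1-c)p_x$ and $\ip{b_u}p$. Both limits are at least $c$ on $\Delta$. Hence, in $C^2(\Delta)$,
\[
 -H_K(pA)-\log\gamma-(1-\gamma)\log\delta
 \longrightarrow(1-\gamma)F(p)+\gamma\sum_xp_x\log\bigl(c+(1-c)p_x\bigr).
\]
The right side tends to $F$ in $C^2(\Delta)$ as $\gamma\to0$. Choosing first $\gamma$ small and then $N$ large proves the proposition.

\end{document}
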